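\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Fcd}{\mathcal{F}}
\newcommand{\Fp}{\mathcal{F}_{\rm net}}

\begin{document}
\title{Locality of the Nonconvexity in Lossy Energy Storage:\\
Proximity and Exact Realization Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When dissipating energy is profitable, linear models of an energy storage
system (ESS) may call for simultaneous charging and discharging. We prove that
the underlying nonconvexity is local in the state of charge (SOC), for any ESS
with constant power limits, constant efficiencies and no self-discharge. Let
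$S$ be the sum of the largest rise and the largest fall of the SOC in one time
step. Every point in the convex hull of the physical schedules is an average of
physical schedules whose SOCs always differ by less than $3S$, regardless of
horizon and capacity. Two guarantees come from the same analysis. First, under
net metering at prices of any sign, the linear model with one standard
inequality predicts the SOC of an exactly optimal physical schedule to within
$2S$. The constant is sharp for general charging and discharging prices.
Second, every net power profile in the convex hull model of $M$ identical
modules is delivered exactly by $M+K$ modules, where the $K$ spares start with
one step of headroom and have a free final SOC. Here $K\le 20$ when the two
power ratings are equal and the roundtrip efficiency is at least $82\%$. No
energy buffers or switching within a time step are needed. Exact delivery also
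holds under arbitrary feedback, with a number of spares proportional to the
number of steps needed to cycle a module.
\end{abstract}

\begin{IEEEkeywords}
energy storage systems, complementarity constraints, convex hull, proximity,
negative prices, model predictive control
\end{IEEEkeywords}

\section*{Nomenclature}
\begin{tabular}{ll}
$N$, $\Delta t$ & Number and length of the time steps\\
$\eta_c$, $\eta_d$ & Conversion coefficients, $0<\eta_c<1<\eta_d$\\
$\kappa$ & Loss per unit of cycled energy, $1/\eta_c-1/\eta_d$\\
$E$ & Usable capacity of one ESS or module (kWh)\\
$e_t$, $x_t$ & SOC after step $t$, and its increment $e_t-e_{t-1}$ (kWh)\\
$c_t$, $d_t$ & Energy added to and removed from the store (kWh)\\
$p_t$ & Net energy drawn at the terminals (kWh)\\
$C$, $D$ & Largest rise and largest fall of the SOC in one step (kWh)\\
$S$ & Swing, $C+D$ (kWh)\\
$\mu$ & $\min\{C,D,E/2\}$ (kWh)\\
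$M$, $K$ & Numbers of modeled and spare modules
\end{tabular}

\section{Introduction}
\IEEEPARstart{E}{nergy} storage is now scheduled by optimization at every scale
of the power system, from home energy management systems (HEMS) to wholesale
markets. Linear ESS models are preferred because they can be embedded in large
dispatch problems and in model predictive control (MPC). They represent
conversion losses by separate charging and discharging variables. An optimizer
can therefore destroy energy by making both variables positive, which a real
battery cannot do.

Garifi, Baker, Christensen and Touri \cite{garifi} proved that this does not
occur in a HEMS with positive prices and curtailable solar power, given either
net metering or a penalty on ESS usage. Conditions of the same kind are known
for economic dispatch \cite{li} and for arbitrage \cite{prat}, and a necessary
and sufficient condition is given in \cite{liu}. These conditions can fail
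under negative prices, congestion or inflexible generation \cite{arroyo}.

This paper asks what the linear model still guarantees when they fail. We show
that the effect of the nonconvexity is confined to a band of SOC values whose
width is set by the power ratings and the time step. For one battery under net
metering, a linear program locates a band that contains a true optimum. For a
battery built from identical modules, the narrowness of the band allows a
bounded number of spare modules to remove the error completely, for any
objective and any network. Throughout, power limits and efficiencies are
constant and there is no self-discharge.

Section~\ref{sec:models} reviews existing models and lists our contributions.
Section~\ref{sec:form} sets up the problems, and Section~\ref{sec:proofs}
states and proves the results. Section~\ref{sec:ex} evaluates them for two
residential batteries and shows their limits by examples.
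Section~\ref{sec:concl} concludes.

\section{Existing ESS Models and Guarantees}\label{sec:models}
We measure the SOC from its lower limit, and put
$C=\eta_c\Delta t\,P_{\rm ch,max}>0$ and $D=\eta_d\Delta t\,P_{\rm dis,max}>0$.
The linear model of \cite{garifi} then reads
\begin{subequations}\label{eq:lin}
\begin{align}
e_t&=e_{t-1}+c_t-d_t, & p_t&=c_t/\eta_c-d_t/\eta_d,\\
0&\le e_t\le E, & 0&\le c_t\le C,\quad 0\le d_t\le D,
\end{align}
\end{subequations}
for $t\in\{1,\dots,N\}$, with $e_0$ given. A schedule is \emph{physical} if
also $c_td_t=0$ for all $t$.

Outer models tighten \eqref{eq:lin} by valid inequalities, the standard one
being
\begin{equation}\label{eq:cut}
c_t/C+d_t/D\le 1 .
\end{equation}
The convex hull for one time step is derived in \cite{pozo,elgersma}, and
multi-period inequalities are developed in \cite{morales}. Building on
\cite{wolsey}, Bansal and G\"unl\"uk \cite{bansal} obtain a polynomial
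algorithm and a flow formulation of the full hull. Their network contains every
SOC level that can occur at an extreme point. General proximity theorems
\cite{cook,hochbaum} bound the distance between relaxed and integer optima, but
their bounds grow with the number of variables, and hence with $N$.

Inner models give up optimality in exchange for realizable schedules. The model
of \cite{nazir} becomes more conservative as the horizon grows. The closest
work to our modular result is that of Elsaadany, Almassalkhi and Tindemans
\cite{rcb}, extended to unequal modules in \cite{rcb2}. They let some modules
charge while others discharge. With one command per time step, their model
withholds $S$ at both ends of the SOC range of every module. It thus loses a
fraction $2S/E$ of the capacity however many modules there are, and recovers it
only through faster switching. The Shapley--Folkman lemma \cite{starr} needs no
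buffer, but may leave as many as $N$ modules with nonphysical schedules.

Our contributions are:
\begin{itemize}
\item \emph{Proximity.} If each step cost is either convex, or concave on the
whole power range, then every relaxed optimum is within $2S$ of a physical
optimum in SOC. This covers net metering at any prices. The constant is sharp
for this class of costs. For linear prices it gives an exact algorithm whose
running time does not depend on the capacity.
\item \emph{Locality.} Every point of the multi-period convex hull is a mixture
of physical schedules that stay within $3S$ of each other.
\item \emph{Exact realization.} The net profiles in the full convex hull model
of $M$ identical modules are realized without error by $M+K$ modules, if the
spares start with headroom $\mu$ and have a free final SOC. The number $K$ is
bounded in terms of $C/D$ alone. With $K=2\lceil 3E/(2\mu)\rceil$, the
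realization requires no knowledge of future commands.
\end{itemize}

Several ingredients are borrowed. The elimination of the power variables is as
in \cite{altaha}. We move energy between time steps as in the primal argument
of \cite{garifi}. Working modulo a fixed batch size goes back to inventory
theory \cite{veinott}, and the locality statement is an analogue of integral
convexity \cite{favati}. Rounding cumulative sums with a random offset is
systematic sampling \cite{madow}.

\section{Problem Formulation}\label{sec:form}
Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. A \emph{trajectory} is a
sequence $e=(e_1,\dots,e_N)$ with
\begin{equation}\label{eq:traj}
\underline e_t\le e_t\le\overline e_t,\qquad -D\le x_t=e_t-e_{t-1}\le C .
\end{equation}
The limits $0\le\underline e_t\le\overline e_t\le E$ may vary with time, which
allows for terminal targets and backup reserves. Trajectories correspond one to
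one to physical schedules through $c_t=x_t^+$ and $d_t=x_t^-$. The net energy
drawn is $p_t=p(x_t)$, where
\begin{equation}\label{eq:p}
p(x)=x/\eta_c+\kappa x^- .
\end{equation}
Let $\Fcd$ be the set of vectors $(c,d)$ obtained from trajectories, and let
$\Fp$ be the set of their net profiles $(p_1,\dots,p_N)$.

For a single ESS we consider step costs $f_t$ of two kinds:
\begin{itemize}
\item in a \emph{convex step}, $f_t$ is continuous and convex on a closed
subinterval $\dom f_t$ of $[-D,C]$;
\item in a \emph{concave step}, $f_t$ is continuous and concave on
$\dom f_t=[-D,C]$.
\end{itemize}
Outside its domain, $f_t=+\infty$. Let $\bar f_t$ be the convex envelope of
$f_t$. It equals $f_t$ in a convex step, and it is the chord of $f_t$ in a
concave step. The physical problem and its relaxation are
\begin{equation*}
(\mathcal P_1)\quad\min\sum_{t=1}^N f_t(x_t),\qquad\qquad
(\mathcal P_2)\quad\min\sum_{t=1}^N \bar f_t(x_t),
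\end{equation*}
both subject to \eqref{eq:traj}. We assume that some trajectory has finite
cost.

Consider the HEMS of \cite{garifi} under net metering, with usage penalties
$\alpha,\beta\ge0$ and a price $c_e^{(t)}$ of either sign. Load and optimally
curtailed solar power contribute only a constant. Up to constants and a
positive factor,
\begin{equation}\label{eq:two}
f_t(x)=a_tx^++b_tx^-\quad\text{on }[-D,C],
\end{equation}
with $a_t=(c_e^{(t)}+\alpha)/\eta_c$ and $b_t=(\beta-c_e^{(t)})/\eta_d$. For
any real coefficients, \eqref{eq:two} is convex if $a_t+b_t\ge0$ and concave
otherwise. With these costs, $(\mathcal P_2)$ is the linear program
\eqref{eq:lin}--\eqref{eq:cut}. Steps with nonnegative prices in which exports
are paid less than imports, or are forbidden, are convex steps and may be
included as well.

For a modular ESS we use the flow form of the convex hull model. A
\emph{histogram schedule} for $M$ modules is a sequence of finitely supported
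measures $\pi_1,\pi_2,\dots$, each of mass $M$, on the pairs
$(e,e')\in[0,E]^2$ with $-D\le e'-e\le C$. The first marginal of $\pi_1$ is
concentrated at $e_0$, and the second marginal of $\pi_t$ equals the first
marginal of $\pi_{t+1}$. Thus $\pi_t$ counts modules, fractionally, by their
SOC before and after step $t$. The schedule draws the net energy
\begin{equation}\label{eq:P}
P_t=\int p(e'-e)\,d\pi_t .
\end{equation}
All of these relations are linear in $\pi$. Decomposing the flow into paths
shows that the profiles \eqref{eq:P} form the set $M\conv\Fp$ for the limits
$[0,E]$. A histogram schedule has \emph{width at most $W$} if each of its
marginals is supported in an interval of length $W$.

\section{ESS Model Behavior}\label{sec:proofs}
\subsection{Moving One Swing of Energy}
A small change in a concave step can cost much more than the envelope predicts.
We first show that a total change of exactly $S$ can always be made at the
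envelope's marginal price.

\begin{lemma}\label{lem:move}
Let $\lambda\in\mathbb R$, let $J$ be a set of steps, and let $\gamma_t>0$ for
$t\in J$ satisfy $\sum_J\gamma_t\ge S$.
\begin{enumerate}
\item[(a)] Suppose that $\bar f_t(x)-\lambda x$ is finite and nondecreasing on
$[x_t-\gamma_t,x_t]$ for all $t\in J$. Then there are $\delta_t\ge0$ with
$\sum_J\delta_t=S$ and
$\sum_Jf_t(x_t-\delta_t)\le\sum_Jf_t(x_t)-\lambda S$.
\item[(b)] Suppose that $\bar f_t(x)-\lambda x$ is finite and nonincreasing on
$[x_t,x_t+\gamma_t]$ for all $t\in J$. Then there are $\delta_t\ge0$ with
$\sum_J\delta_t=S$ and
$\sum_Jf_t(x_t+\delta_t)\le\sum_Jf_t(x_t)+\lambda S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (b) follows from (a) by the reflection $x\mapsto-x$, which exchanges $C$
and $D$. For (a), subtract $\lambda x$ from every cost, so that $\lambda=0$.

Let $J_0$ be the set of concave steps in $J$. For $t\in J_0$ put $r_t=x_t+D$,
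so that $\gamma_t\le r_t\le S$. The chord $\bar f_t$ is nondecreasing on all of
$[-D,C]$. The function $h_t=f_t-\bar f_t$ is concave, nonnegative, and zero at
$-D$ and $C$. In particular, lowering $x_t$ to $-D$ does not raise the cost.

\emph{Case (i): $\sum_{J_0}r_t<S$.} Lower $x_t$ to $-D$ for every $t\in J_0$.
The amount still missing is at most $\sum_{J\setminus J_0}\gamma_t$. Take it
from the convex steps, with $\delta_t\le\gamma_t$. No step becomes more
expensive.

\emph{Case (ii): $\sum_{J_0}r_t\ge S$.} Choose an inclusion-minimal set
$I\subseteq J_0$ with $\sum_Ir_t\ge S$, and put $r=\sum_Ir_t-S$. By minimality,
$r<r_t$ for all $t\in I$. If $r=0$, lower $x_t$ to $-D$ for every $t\in I$.

Otherwise $|I|\ge2$. Choose $s\in I$ that minimizes $h_s(r-D)$. Lower $x_s$ to
$r-D$, and lower the other increments in $I$ to $-D$. The total decrease is
$S$, and no chord term increases. Each original $x_t$ with $t\in I$ lies
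between $r-D$ and $C$, so concavity gives
\begin{equation*}
\sum_{t\in I}h_t(x_t)\ \ge\ \sum_{t\in I}\frac{S-r_t}{S-r}\,h_t(r-D)
\ \ge\ \frac{(|I|-1)S-r}{S-r}\,h_s(r-D)\ \ge\ h_s(r-D).
\end{equation*}
Hence the sum of the terms $h_t$ does not increase either.
\end{proof}

\subsection{Guarantees for a Single ESS}
\begin{proposition}\label{prop:prox}
Assume that every step is convex or concave in the sense of
Section~\ref{sec:form}. For every optimal solution $z$ of $(\mathcal P_2)$
there is an optimal solution $e$ of $(\mathcal P_1)$ with $|e_t-z_t|<2S$ for
all $t$.
\end{proposition}

\begin{proof}
The optimal solutions of $(\mathcal P_1)$ form a nonempty compact set. Let $e$
be one that minimizes $\sum_t|e_t-z_t|$. Put $g_t=e_t-z_t$, with $g_0=0$, and
let $x_t$ and $y_t$ be the increments of $e$ and $z$. Suppose that
$g_\tau\ge2S$ for some $\tau$. The case $g_\tau\le-2S$ follows by reflection.

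Let $[t_1,t_2]$ be the maximal interval of times containing $\tau$ on which
$g_t\ge S$. Define
\begin{equation*}
J_+=\{t\in[t_1,\tau]:x_t>y_t\},\qquad
J_-=\{t\in[\tau+1,t_2+1]:x_t<y_t\},
\end{equation*}
where $J_-$ is used only if $t_2<N$. Since $g_{t_1-1}<S$, we have
$\sum_{J_+}(x_t-y_t)>S$. If $t_2<N$, then likewise $\sum_{J_-}(y_t-x_t)>S$.

Let $\lambda_+$ be the smallest right derivative of $\bar f_t$ at $y_t$ over
$t\in J_+$. Let $\lambda_-$ be the largest left derivative of $\bar f_t$ at
$y_t$ over $t\in J_-$, and set $\lambda_-=0$ if $t_2=N$. Raise $y_t$ slightly
at a step attaining $\lambda_+$. If $t_2<N$, lower it equally at a step
attaining $\lambda_-$. This changes $z$ only inside $[t_1,t_2]$, and moves it
toward $e$, so it is feasible. Optimality of $z$ gives
$\lambda_+\ge\lambda_-$. Both are finite, because $\lambda_+<\infty$ and
$\lambda_->-\infty$.

Apply Lemma~\ref{lem:move}(a) to the increments $x_t$ on $J_+$, with
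$\gamma_t=x_t-y_t$ and $\lambda=\lambda_+$. If $t_2<N$, also apply
Lemma~\ref{lem:move}(b) on $J_-$, with $\gamma_t=y_t-x_t$ and
$\lambda=\lambda_-$. The cost changes by at most
$(\lambda_--\lambda_+)S\le0$. The new sequence is $e-\sigma$, where $\sigma$
vanishes outside $[t_1,t_2]$, $0\le\sigma_t\le S$, and $\sigma_\tau=S$. On
$[t_1,t_2]$ it lies between $z$ and $e$, so it obeys the SOC limits. It is
therefore optimal and strictly closer to $z$, which contradicts the choice of
$e$.
\end{proof}

The linear program thus confines the search for the exact optimum to a narrow
band.

\begin{corollary}\label{cor:alg}
Let the costs have the form \eqref{eq:two}, and let the SOC limits be $[0,E]$.
Put $R=\min\{2N+1,n_1+n_2\}$ if $C/D=n_1/n_2$ in lowest terms, and $R=2N+1$ if
$C/D$ is irrational. Given a solution of $(\mathcal P_2)$, problem
$(\mathcal P_1)$ can be solved exactly with $O(NR)$ arithmetic, rounding and
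comparison operations.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:prox}, we may restrict $e_t$ to the intersection of
$[0,E]$ with $[S\lfloor z_t/S\rfloor-2S,\ S\lceil z_t/S\rceil+2S]$. Fixing the
signs of the increments of an optimal trajectory leaves a linear program. At an
optimal vertex, each $e_t$ is joined by increments in $\{-D,0,C\}$ either to
$e_0$ or to an SOC that is at a limit. Otherwise a run of consecutive SOC
values could be shifted in both directions. Since $-D\equiv C\pmod S$, it
follows that
\begin{equation*}
e_t\equiv v+iC\pmod S\quad\text{for some }v\in\{0,E,e_0\},\ |i|\le N .
\end{equation*}
There are at most $3R$ such residues, which we sort once. The band has length
at most $5S$, so it contains at most $18R$ candidate levels at each time. The
least cost $\Psi_t(e)$ of reaching a candidate level $e$ through candidate
levels is the smaller of
\begin{equation*}
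a_te+\min_{e-C\le v\le e}\big(\Psi_{t-1}(v)-a_tv\big)
\quad\text{and}\quad
-b_te+\min_{e\le v\le e+D}\big(\Psi_{t-1}(v)+b_tv\big).
\end{equation*}
These are sliding-window minima over a sorted list, and take $O(R)$ operations
per time step.
\end{proof}

In this setting $(\mathcal P_2)$ is a linear resource allocation problem with
nested bounds, which takes $O(N\log N)$ operations \cite{vidal}. The total is
therefore $O(N^2)$ in general, and $O(N\log N)$ for a fixed rational $C/D$,
uniformly in $E$ and $e_0$.

\subsection{Locality of the Convex Hull}
To treat arbitrary objectives we need a statement that involves no prices. We
obtain it from Lemma~\ref{lem:move} by separation.

\begin{lemma}\label{lem:swap}
Let $x_t,y_t\in[-D,C]$ for $t\in J$, with $\sum_J(x_t-y_t)^+\ge2S$. Call a pair
$(\delta,\delta')$ of nonnegative vectors on $J$ admissible if each sums to $S$
and all $x_t-\delta_t$ and $y_t+\delta'_t$ lie in $[-D,C]$. There is a random
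admissible pair, taking finitely many values, such that for all $t\in J$ and
both choices of sign,
\begin{equation}\label{eq:swap}
\Ex\big[(x_t-\delta_t)^\pm+(y_t+\delta'_t)^\pm\big]=x_t^\pm+y_t^\pm .
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. The admissible pairs form a compact set. By strict separation in
$\mathbb R^{2|J|}$, there are costs of the form \eqref{eq:two} for which every
admissible pair satisfies
\begin{equation}\label{eq:sep}
\sum_J\big(f_t(x_t-\delta_t)+f_t(y_t+\delta'_t)\big)>
\sum_J\big(f_t(x_t)+f_t(y_t)\big).
\end{equation}
The intervals $[y_t,x_t]$ with $y_t<x_t$ have total length at least $2S$. Let
$\lambda$ be a median, with respect to length, of the slopes of the functions
$\bar f_t$ on these intervals. By convexity, the parts with slope at least
$\lambda$ are upper subintervals, and the parts with slope at most $\lambda$
are lower subintervals. Each family has total length at least $S$.
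Lemma~\ref{lem:move}(a) lowers $x$ with a cost change of at most $-\lambda S$.
Lemma~\ref{lem:move}(b) raises $y$ with a cost change of at most $\lambda S$.
The resulting pair is admissible and violates \eqref{eq:sep}.
\end{proof}

\begin{proposition}\label{prop:local}
Every $(c,d)\in\conv\Fcd$ is a convex combination of physical schedules such
that any two of their trajectories $e,\tilde e$ satisfy $|e_t-\tilde e_t|<3S$
for all $t$.
\end{proposition}

\begin{proof}
Put $\Phi(e)=\sum_te_t^2$. The vectors $(x^+,x^-,\Phi(e))$ of all trajectories
form a compact set, whose convex hull is also compact. Hence among the finite
mixtures of trajectories with mean $(c,d)$ there is one with the least mean
value of $\Phi$. Suppose that two trajectories $e,\tilde e$ of positive weight
in it satisfy $g_\tau\ge3S$, where $g=e-\tilde e$.

Let $[t_1,t_2]$ be the maximal interval containing $\tau$ on which $g_t\ge S$.
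Over the steps $t_1,\dots,\tau$, the gap $g$ grows by more than $2S$. Apply
Lemma~\ref{lem:swap} to the increments of $e$ and $\tilde e$ on these steps. If
$t_2<N$, the gap shrinks by more than $2S$ over the steps
$\tau+1,\dots,t_2+1$. Apply the lemma there too, with the roles of $e$ and
$\tilde e$ exchanged.

We obtain random sequences $e-\sigma$ and $\tilde e+\sigma'$ with increments in
$[-D,C]$. Both $\sigma$ and $\sigma'$ vanish outside $[t_1,t_2]$, take values
in $[0,S]$, and equal $S$ at time $\tau$. Both sequences lie between
$\tilde e$ and $e$, so they are trajectories. By \eqref{eq:swap}, their
expected total charge and discharge at every step equal those of $e$ and
$\tilde e$. In particular $\Ex\sigma_t=\Ex\sigma'_t$. Using
$\sigma_t^2\le S\sigma_t$ and $(\sigma'_t)^2\le S\sigma'_t$, we find
\begin{equation*}
\Ex\big[\Phi(e-\sigma)+\Phi(\tilde e+\sigma')\big]-\Phi(e)-\Phi(\tilde e)
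\ \le\ 2\sum_{t=t_1}^{t_2}(S-g_t)\,\Ex\sigma_t\ \le\ -4S^2 .
\end{equation*}
Transfer the same small weight from each of $e$ and $\tilde e$ to its random
replacement. This preserves $(c,d)$ and lowers the mean of $\Phi$, a
contradiction.
\end{proof}

\subsection{Guarantees for a Modular ESS}
We now realize histogram schedules with whole modules. Consider a finitely
supported measure of mass $M$ on $[0,E]$. Lay its mass along the interval
$(0,M)$ in order of increasing SOC, and let $Q(u)$ be the SOC of the mass at
position $u$. The \emph{representatives} of the measure are the levels
\begin{equation*}
q_j=\int_{j-1}^{j}Q(u)\,du,\qquad j=1,\dots,M .
\end{equation*}
They are nondecreasing in $j$, lie in $[0,E]$, and sum to the stored energy of
the measure. Modules placed at these levels can reproduce the discharge of the
model up to an error that does not depend on $M$.

\begin{lemma}\label{lem:assign}
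Let $\pi$ be one step of a histogram schedule of width at most $W$. Let $q_j$
and $q'_j$ be the representatives of its two marginals, and put
$d=\int(e-e')^+d\pi$. There is a permutation $\omega$ of $\{1,\dots,M\}$ with
\begin{equation}\label{eq:rate}
-D\le q'_{\omega(j)}-q_j\le C\quad\text{for all }j,
\end{equation}
whose discharge $d(\omega)=\sum_j(q_j-q'_{\omega(j)})^+$ satisfies
$d-\tfrac32W\le d(\omega)\le d$.
\end{lemma}

\begin{proof}
Let $Q$ and $Q'$ describe the two marginals as above. Since
$e-D\le e'\le e+C$ on the support of $\pi$, we have $Q-D\le Q'\le Q+C$ almost
everywhere. So the identity permutation satisfies \eqref{eq:rate}. The monotone
coupling minimizes the integral of a convex function of $e-e'$. Together with
Jensen's inequality, this gives $d({\rm id})\le\int(Q-Q')^+\le d$.

\emph{a. Two comparisons.} Call the mass of $\pi$ rising if $e'\ge e$, and
falling otherwise. Fix an order of the two kinds within each SOC level. Let
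$U(u)$ and $V(u)=u-U(u)$ be the rising and falling mass at positions $(0,u)$ of
the first marginal. Define $U'$ and $V'$ in the same way for the second
marginal; primes never denote derivatives here. All four functions are
nondecreasing and $1$-Lipschitz, and $U(M)=U'(M)$. We claim that
\begin{align}
U'(v)<U(u)&\ \Longrightarrow\ Q'(v)\le Q(u)+C,\label{eq:up}\\
V(u)<V'(v)&\ \Longrightarrow\ Q'(v)\ge Q(u)-D.\label{eq:down}
\end{align}
The rising mass that starts at positions $(0,u)$ ends at levels at most
$Q(u)+C$. If $Q'(v)>Q(u)+C$, all of it ends at positions in $(0,v)$, so
$U'(v)\ge U(u)$. This proves \eqref{eq:up}. The falling mass that ends at
positions $(0,v)$ started at levels at most $Q'(v)+D$, and \eqref{eq:down}
follows in the same way.

\emph{b. Labels.} For $\xi\in[0,1)$ and $j=0,\dots,M$, put
\begin{equation*}
A_j=\lfloor U(j)+\xi\rfloor,\quad A'_j=\lfloor U'(j)+\xi\rfloor+1,\quad
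B_j=j-A_j,\quad B'_j=j-A'_j .
\end{equation*}
From $j-1$ to $j$, exactly one of $A$ and $B$ increases, and it does so by one.
In the first case, call source $j$ rising with label $A_j$. In the second, call
it falling with label $B_j$. Classify and label the targets $l=1,\dots,M$ in
the same way, using $A'$ and $B'$.

Let source $j$ and target $l$ both be rising with label $r$. Then
$U(j)\ge r-\xi$ and $U'(l-1)<r-1-\xi$. For $0<s<1$ this gives
$U'(l-s)<r-\xi-s\le U(j-s)$. Applying \eqref{eq:up} and integrating over $s$
yields
\begin{equation}\label{eq:upok}
q'_l\le q_j+C .
\end{equation}
If instead both are falling with label $r$, then $V(j-1)\le r-1+\xi$ and
$V'(l)>r+\xi$. Hence $V(j-s)\le r+\xi-s<V'(l-s)$, and \eqref{eq:down} yields
\begin{equation}\label{eq:downok}
q'_l\ge q_j-D .
\end{equation}

\emph{c. The permutation.} Put $H_j=A_j-A'_j=B'_j-B_j$. Then $H_0=H_M=-1$, and
$H$ changes by at most one from each index to the next. A \emph{block} is a set
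$\{i+1,\dots,k\}$ with $k\ge i+2$, $H_i=H_k=0$, and $H_j>0$ for $i<j<k$.
Distinct blocks are disjoint. Within a block, the rising sources and the rising
targets carry the same set of labels, and so do the falling ones. Let $\omega$
match equal labels of the same kind within each block, and let $\omega(j)=j$
outside the blocks.

Let $j$ lie in a block, and put $l=\omega(j)$. If $j$ is rising with label $r$,
then $A_l\ge A'_l=r$, so $l\ge j$ and $q'_l\ge q'_j\ge q_j-D$. If $j$ is
falling with label $r$, then $B'_j\ge B_j=r$, so $l\le j$ and
$q'_l\le q'_j\le q_j+C$. With \eqref{eq:upok} and \eqref{eq:downok}, this
proves \eqref{eq:rate}.

\emph{d. Lower bound on the discharge.} Put $\phi_j=B_j-B_{j-1}$ and
$\phi'_l=B'_l-B'_{l-1}$. Let $\psi_l=1$ if $l$ is the image of a falling
source, and $\psi_l=0$ otherwise. Then $\psi_l=\phi'_l$ inside the blocks and
$\psi_l=\phi_l$ outside. In both cases
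\begin{equation*}
\psi_l=\phi_l+H_l^+-H_{l-1}^+=\phi'_l+G_l-G_{l-1},
\qquad\text{where }G_l=H_l^--1 .
\end{equation*}
We have $G_0=G_M=0$ and $G_l\ge-1$. Summation by parts gives
$\sum_l(G_l-G_{l-1})q'_l=-\sum_{l=1}^{M-1}G_l(q'_{l+1}-q'_l)\le W$. Therefore
\begin{equation}\label{eq:low}
d(\omega)\ \ge\ \sum_j\phi_jq_j-\sum_l\psi_lq'_l
\ \ge\ \sum_j\phi_jq_j-\sum_l\phi'_lq'_l-W .
\end{equation}
Now let $\xi$ be uniform on $[0,1)$, so that $\Ex\phi_j=V(j)-V(j-1)$. The
difference $\int_{j-1}^jQ\,dV-q_j\,\Ex\phi_j$ is the covariance, on $(j-1,j)$,
of $Q$ with the density of $V$. That density lies in $[0,1]$, and a standard
deviation is at most half the range. So the covariance is, in absolute value,
at most a quarter of the oscillation of $Q$ on $(j-1,j)$. These oscillations
sum to at most $W$. The same holds for $Q'$ and $V'$. Since
$d=\int Q\,dV-\int Q'\,dV'$, the right side of \eqref{eq:low} has mean at least
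$d-\frac W4-\frac W4-W$. Fix $\xi$ with $d(\omega)\ge d-\frac32W$.

\emph{e. Upper bound on the discharge.} While $d(\omega)>d$, choose $i<j$ with
$\omega(i)>\omega(j)$ and exchange the two images. The two new increments lie
between the two old ones, so \eqref{eq:rate} is preserved. One term of
$d(\omega)$ does not decrease, and the other decreases by at most $W$. The
number of inversions falls and $d({\rm id})\le d$, so the process stops. If any
exchange was made, it stops with $d-W<d(\omega)\le d$.
\end{proof}

Less discharge means less conversion loss than the model planned. Pairs of
spare modules absorb the difference.

\begin{lemma}\label{lem:pair}
Suppose that two modules together hold at most $2(E-\mu)$. For every
$r\in[0,\mu]$ they can draw exactly $\kappa r$ in one physical step, and
afterwards still hold at most $2(E-\mu)$.
\end{lemma}

\begin{proof}
Let the levels be $v\le w$, and put $s=\min\{w,r\}$. Lower $w$ by $s$, and
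raise $v$ by $s+\eta_c\kappa(r-s)$. The rise is at most $r$, because
$\eta_c\kappa<1$. Since $v\le E-\mu$ and $r\le\mu\le\min\{C,D\}$, all limits
are met. The net energy is $\kappa s+\kappa(r-s)=\kappa r$. If $s=r$, the total
SOC is unchanged. Otherwise $v\le w<r$, and the new total is at most
$v+r\le2\mu\le2(E-\mu)$.
\end{proof}

\begin{proposition}\label{prop:real}
Consider $M+K$ identical modules with SOC limits $[0,E]$. Let $M$ of them start
at $e_0$, and let the $K$ spares start at levels at most $E-\mu$.
\begin{enumerate}
\item[(a)] If $K=2\lceil3W/(2\mu)\rceil$, the modules can physically deliver
the exact profile \eqref{eq:P} of every histogram schedule of width at most
$W$. Their commands at step $t$ depend only on $\pi_t$ and on their present
levels. With $W=E$, this holds for all histogram schedules.
\item[(b)] If
\begin{equation}\label{eq:K}
K=2\left\lceil\frac{3\min\{3S,E\}}{2\mu}\right\rceil,
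\end{equation}
the modules can physically deliver every profile in $M\conv\Fp$ that is given
in advance. This number satisfies $K\le2\lceil\frac92(1+\rho)\rceil$, where
$\rho=\max\{C/D,D/C\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We keep the $M$ main modules, in some order, at the representatives of the
current marginal. This holds initially. At step $t$, move them by the
permutation $\omega$ of Lemma~\ref{lem:assign}. Their total SOC then changes by
$\int(e'-e)\,d\pi_t$. By \eqref{eq:p} and \eqref{eq:P}, they draw
$P_t-\kappa(d-d(\omega))$, where $0\le d-d(\omega)\le\frac32W$. Divide
$d-d(\omega)$ into $K/2$ parts of size at most $\mu$. Give one part to each
pair of spares, and apply Lemma~\ref{lem:pair}. The total drawn is $P_t$, and
the hypotheses of both lemmas hold again at step $t+1$.

(b) The net profile is a linear function of $(c,d)$. By
Proposition~\ref{prop:local}, the given profile is $M$ times the mean profile
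of a mixture of trajectories that stay within $3S$ of each other. Let $\pi_t$
be $M$ times the law of $(e_{t-1},e_t)$ under this mixture. The resulting
histogram schedule has width at most $\min\{3S,E\}$, so (a) applies. If
$\mu=E/2$, then $K\le6$. Otherwise $S/\mu=1+\rho$, which gives the stated
bound.
\end{proof}

Thus $K\le18$ when $C=D$. When the power ratings are equal,
$1/\rho=\eta_c/\eta_d$ is the roundtrip efficiency, and $K\le20$ whenever this
is at least $9/11$. In part (a), each $\pi_t$ may be chosen by an MPC or by any
other feedback policy.

\begin{corollary}\label{cor:sand}
Let the SOC limits be $[0,E]$, let $e_0\le E-\mu$, and let $K$ be given by
\eqref{eq:K}. For every horizon and every $n>K$,
\begin{equation}\label{eq:sand}
(n-K)\conv\Fp\ \subseteq\ \underbrace{\Fp+\dots+\Fp}_{n}\ \subseteq\
n\conv\Fp .
\end{equation}
Suppose that the system cost $f_{\rm cost}$ is a convex function of the net
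profile, possibly taking the value $+\infty$, with $f_{\rm cost}(0)$ finite.
Then the linear model for $n-K$ modules achieves at least a fraction $1-K/n$ of
the saving $f_{\rm cost}(0)-f_{\rm cost}(P)$ of any profile $P$ that $n$
modules can physically deliver.
\end{corollary}

\begin{proof}
The first inclusion is Proposition~\ref{prop:real}(b), and the second holds by
averaging. If $P$ is physical, then $(1-K/n)P$ lies in the set on the left of
\eqref{eq:sand}. By convexity, its cost is at most
$(1-K/n)f_{\rm cost}(P)+(K/n)f_{\rm cost}(0)$.
\end{proof}

\begin{remark}
Suppose that $C$, $D$, $E$ and $e_0$ lie on a common grid $\nu\mathbb Z$. By
the vertex argument in Corollary~\ref{cor:alg}, every extreme point of
$\conv\Fcd$ comes from a trajectory on the grid. The histogram model restricted
to the grid is therefore a finite linear description of the hull. A narrow
schedule is found by a second linear program, which keeps the total charge and
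discharge of each step fixed and minimizes $\sum_t\int(e')^2d\pi_t$. Indeed,
the costs \eqref{eq:two} have their only kink at zero, so all $\gamma_t$ and
$\delta_t$ in Lemmas~\ref{lem:move} and~\ref{lem:swap} can be taken on the
grid. The proof of Proposition~\ref{prop:local} then applies to grid
trajectories.
\end{remark}

Table~\ref{tab:sum} collects the guarantees.

\begin{table}[ht]
\centering
\caption{Summary of Guarantees}\label{tab:sum}
\begin{tabular}{|l|l|l|}
\hline
Setting & Assumption & Guarantee\\ \hline
One ESS & Convex or concave steps & Relaxed SOC within $2S$ of an optimum\\
One ESS & Any point of the hull & Mixture of width below $3S$\\
Identical modules & Profile given in advance &
Exact with $K\le2\lceil\frac92(1+\rho)\rceil$\\
Identical modules & Any feedback on the histogram &
Exact with $K=2\lceil3E/(2\mu)\rceil$\\ \hline
\end{tabular}
\end{table}

\section{Examples: ESS Operation}\label{sec:ex}
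\subsection{Two Residential Batteries}
The battery of \cite{garifi}, with hourly steps, has $E=3.5$, $C=2.85$,
$D\approx3.16$ and $e_0=1.25$, all in kWh. Here $\mu=1.75$. Six spares make the
hull model of any number of these batteries exact, even under feedback. The
buffered model of \cite{rcb} is empty for this battery unless modules switch
within the hour, since $2S>E$. For the same reason,
Proposition~\ref{prop:prox} becomes informative only at shorter time steps.

The module used in \cite{rcb} stores $13.5$~kWh, is rated at $5$~kW, and has
one-way efficiencies of $95\%$. With $15$-minute steps, $C\approx1.19$ and
$D\approx1.32$. At one command per step, the buffers of \cite{rcb} withhold
$37\%$ of the capacity of any fleet. Formula \eqref{eq:K} gives $K=20$, which
is $2\%$ of a fleet of $1000$. The price of this gain is a larger linear model.

\subsection{The Constant in Proposition~\ref{prop:prox} Is Sharp}
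Take $C=D=1$, $E=4$, $N=5$ and $0<\varepsilon<1$. Let $e_0=1-\varepsilon$, and
require $e_5=2-2\varepsilon$. For $w>0$, use the costs
\begin{equation*}
f_1=x+w(1-|x|),\qquad f_2=f_3=x^++wx^-,\qquad f_4=f_5=w(1-|x|).
\end{equation*}
Up to constants they have the form \eqref{eq:two}. Every solution of
$(\mathcal P_2)$ has $z_1=z_2=z_3=0$.

The increments $(1,1,1-\varepsilon,-1,-1)$ are feasible and make every term in
$w$ vanish. Hence these terms vanish at each limit point, as $w\to\infty$, of
solutions of $(\mathcal P_1)$. Such a limit point has $x_1=1$, $x_2,x_3\ge0$
and $x_4+x_5\in\{-2,0,2\}$. These conditions force $e_3=4-2\varepsilon$. The
distance therefore tends to $2S-2\varepsilon$.

\subsection{Concave Steps Must Span the Power Range}
If exports are forbidden at a negative price, a small load shortens the domain
of a concave cost. Proposition~\ref{prop:prox} does not extend to shortened
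domains. To see this, take $C=D=1$, an even integer $k$, $E=4k$ and $e_0=2k$,
and require $e_{2k}=e_0+\frac12$. Use $f_t=x+w(1-|x|)$ for the first $k$ steps.
For the last $k$ steps, use $f_t=-x+w\min\{1-x,\ x+1-1/k\}$ on $[-1+1/k,1]$.
The relaxation has $z_k=e_0-k+\frac12$.

The terms in $w$ vanish only if every increment is at an end of its domain.
Suppose that $i$ of the first increments are at the upper end and $j$ of the
last are at the lower end. The terminal condition reads
$2i-(2-1/k)j=\frac12$, and its only solution with $0\le i,j\le k$ is
$i=j=k/2$. So $e_k\to e_0$ as $w\to\infty$, and the distance tends to
$k-\frac12$.

\subsection{A Spare Module Is Necessary}
Let $C=D=1$ and $1\le e_0\le E-1$, and let $M$ be odd. Averaging the two
trajectories that alternate at full rate shows that the constant profile
$P_t=\kappa M/2$ lies in $M\conv\Fp$.

Suppose that $M$ modules deliver it. In a given step, let $X$ be the sum of
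their increments $x$, and let $Y$ be the sum of the values $1-|x|$. By
\eqref{eq:p}, $(1/\eta_c+1/\eta_d)X=\kappa Y$. Since $M$ is odd,
$|X|+Y\ge1$. So $X$ is bounded below by a positive constant at every step, and
the modules overflow if the horizon is long enough. Hence \eqref{eq:sand} fails
with $K=0$ for arbitrarily large fleets.

\section{Conclusion}\label{sec:concl}
For a lossy ESS with constant ratings and no self-discharge, the ban on
simultaneous charging and discharging acts only within a few swings of SOC.
Under net metering at any prices, the linear model \eqref{eq:lin}--\eqref{eq:cut}
locates an optimal trajectory to within two swings, and a small dynamic program
recovers it. For identical modules, the full convex hull model becomes exactly
realizable once a bounded number of spares with initial headroom is set aside.

Several questions remain. We have not determined the least number of spares,
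which in the worst case lies between $1$ and $18$ when $C=D$. Under arbitrary
feedback our bound grows with $E/\mu$, and we do not know whether it must.
Self-discharge makes a shift of the SOC decay over time, so it would need a
replacement for Lemma~\ref{lem:move}.

\begin{thebibliography}{99}
\bibitem{garifi} K. Garifi, K. Baker, D. Christensen, and B. Touri, ``Control
of energy storage in home energy management systems: Non-simultaneous charging
and discharging guarantees,'' arXiv:1805.00100, 2018.
\bibitem{li} Z. Li, Q. Guo, H. Sun, and J. Wang, ``Sufficient conditions for
exact relaxation of complementarity constraints for storage-concerned economic
dispatch,'' \emph{IEEE Trans. Power Syst.}, vol.~31, pp.~1653--1654, 2016.
\bibitem{prat} E. Prat, R. M. Lusby, and P. Pinson, ``Sufficient a priori
conditions for the linear relaxation of the energy storage scheduling
problem,'' arXiv:2508.12999, 2025.
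\bibitem{liu} S. Liu, Z. Li, and Y. Guo, ``A necessary and sufficient condition
for exact relaxation of energy storage power dispatch,'' arXiv:2607.21902,
2026.
\bibitem{arroyo} J. M. Arroyo \emph{et al.}, ``On the use of a convex model for
bulk storage in MIP-based power system operation and planning,'' \emph{IEEE
Trans. Power Syst.}, vol.~35, pp.~4964--4967, 2020.
\bibitem{pozo} D. Pozo, ``Convex hull formulations for linear modeling of
energy storage systems,'' \emph{IEEE Trans. Power Syst.}, vol.~38,
pp.~5934--5936, 2023.
\bibitem{elgersma} M. B. Elgersma \emph{et al.}, ``Tight MIP formulations for
optimal operation and investment of storage including reserves,'' \emph{IEEE
Trans. Power Syst.}, vol.~41, pp.~2428--2440, 2026.
\bibitem{morales} J. M. Morales, ``The polyhedral structure of energy storage
operations: Convex hull and valid inequalities,'' arXiv:2506.21470, 2025.
\bibitem{wolsey} L. A. Wolsey and H. Yaman, ``Convex hull results for the
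warehouse problem,'' \emph{Discrete Optim.}, vol.~30, pp.~108--120, 2018.
\bibitem{bansal} I. Bansal and O. G\"unl\"uk, ``Warehouse problem with bounds,
fixed costs and complementarity constraints,'' arXiv preprint, 2023.
\bibitem{cook} W. Cook, A. M. H. Gerards, A. Schrijver, and \'E. Tardos,
``Sensitivity theorems in integer linear programming,'' \emph{Math. Program.},
vol.~34, pp.~251--264, 1986.
\bibitem{hochbaum} D. S. Hochbaum and J. G. Shanthikumar, ``Convex separable
optimization is not much harder than linear optimization,'' \emph{J. ACM},
vol.~37, pp.~843--862, 1990.
\bibitem{nazir} N. Nazir and M. Almassalkhi, ``Guaranteeing a physically
realizable battery dispatch without charge-discharge complementarity
constraints,'' \emph{IEEE Trans. Smart Grid}, vol.~14, pp.~2473--2476, 2023.
\bibitem{rcb} M. Elsaadany, M. R. Almassalkhi, and S. H. Tindemans, ``Linear
aggregate model for realizable dispatch of homogeneous energy storage,''
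arXiv:2501.04508, 2025.
\bibitem{rcb2} M. Elsaadany and M. R. Almassalkhi, ``Making aggregations
reliable: Realizability guarantees for battery fleets with heterogeneous power
and energy limits,'' arXiv:2606.01562, 2026.
\bibitem{starr} R. M. Starr, ``Quasi-equilibria in markets with non-convex
preferences,'' \emph{Econometrica}, vol.~37, pp.~25--38, 1969.
\bibitem{altaha} F. Al Taha and E. Bitar, ``When are lossy energy storage
optimization models convex?'' arXiv:2403.14010, 2024.
\bibitem{veinott} A. F. Veinott, Jr., ``The optimal inventory policy for batch
ordering,'' \emph{Oper. Res.}, vol.~13, pp.~424--432, 1965.
\bibitem{favati} P. Favati and F. Tardella, ``Convexity in nonlinear integer
programming,'' \emph{Ricerca Operativa}, vol.~53, pp.~3--44, 1990.
\bibitem{madow} W. G. Madow, ``On the theory of systematic sampling, II,''
\emph{Ann. Math. Statist.}, vol.~20, pp.~333--354, 1949.
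\bibitem{vidal} T. Vidal, D. Gribel, and P. Jaillet, ``Separable convex
optimization with nested lower and upper constraints,'' \emph{INFORMS J.
Optim.}, vol.~1, pp.~71--90, 2019.
\end{thebibliography}
\end{document}
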